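\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,fullpage}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\negl}{\mathrm{negl}}
\renewcommand{\paragraph}[1]{\vspace{2mm}\noindent\textbf{#1}}

\begin{document}

\title{An Optimal Forgetful Simulation of Private Bandit Algorithms\\Based on Stopping Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a differentially private bandit algorithm can gain by keeping its data. The private Successive Elimination algorithm of \citet{SS19} is \emph{forgetful}: it collects a batch of observations, publishes one private summary, and erases the batch. We show that this design is universal. For arbitrary observations and an arbitrary learning goal, every $\eps$-differentially private algorithm that makes $T$ pulls can be simulated by a forgetful one that makes $\widetilde O(T+\eps T^2)$ pulls and uses only the Laplace mechanism. More precisely, up to logarithms, the multiplicative overhead is at most the number of input-dependent bits in the algorithm's decisions, which never exceeds $\eps T$. We prove a matching lower bound throughout the range of this parameter, for best-arm identification in a structured bandit. The simulation first compresses the algorithm with a stable stopping rule. It then runs the compressed algorithm on small fresh batches, and corrects its errors with geometrically larger and rarer ones.
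\end{abstract}

\section{Introduction}

In a stochastic bandit problem a learner repeatedly pulls an arm and sees a sample from that arm's unknown distribution. When there are many related arms, the same protocol describes linear bandits, adaptive experiments and episodic reinforcement learning, where an arm is a policy and a sample is a trajectory. The samples often come from individuals. It is then natural to require that the learner's entire sequence of decisions be $\eps$-differentially private ($\eps$-DP).

The first private bandit algorithms used each sample again and again, through the tree-based mechanism \citep{CSS10,DNPR10}. \citet{SS19} obtained the optimal regret for multi-armed bandits by doing the opposite. Their algorithm works in epochs. Each epoch pulls a batch of arms fixed in advance and releases noisy means, after which its samples play no further role. We call such an algorithm \emph{forgetful}. The design has since been used for UCB \citep{HHM21,AB22}, Thompson sampling \citep{HH22} and linear bandits \citep{HGFD22}. It has practical appeal as well. Between epochs a forgetful learner holds no secrets, so each epoch can be handed to a different one-shot curator.

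Whether forgetting is \emph{necessary} for optimal regret was settled in the negative by \citet{AWH25}. We ask whether it is \emph{sufficient}. Can every private learner be replaced by a forgetful one, and at what cost? With $K$ arms, one can pull every arm $T$ times in a single epoch and run the learner offline. This costs $KT$ pulls, which is of no use when there are exponentially many arms. We know of no better general simulation, and of no earlier polynomial separation between forgetful and general private learners.

\paragraph{Our Contribution and Organization.} We answer the question up to logarithmic factors. The answer depends on the \emph{leakage} $\calL$ of the learner, defined in Section~\ref{sec:prelim}. A learner whose decisions are described by $b$ input-dependent bits has $\calL\le b$, and every $\eps$-DP learner with horizon $T$ has $\calL\le\eps T$. Below, $K$ bounds both the number of arms and the number of possible final answers.

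\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$ and $\beta\in(0,\frac12]$, and let $\calM$ be an $\eps$-DP algorithm with horizon $T$ and leakage $\calL$. There is a forgetful $\eps$-DP algorithm that always makes at most
\[ T\,(1+\calL)\cdot\mathrm{polylog}\big(T\log_2(K)/\beta\big) \]
pulls and, on every instance, outputs a transcript whose law is within total variation distance $\beta$ of the law of the transcript of $\calM$.
\end{theorem}

The transcript includes the final answer. So whatever $\calM$ learns, a forgetful algorithm learns with $\widetilde O(T+\eps T^2)$ pulls. The bound does not depend on the observation space or on the class of instances, and it depends on $K$ only through $\log\log K$.

\begin{theorem}\label{thm:lower}
Let $T$ be sufficiently large, $\eps\in(0,1]$ and $17\log T\le\lambda\le\eps T/20$. There is a class of bandit instances with $T^{O(1)}$ arms and rewards in $[0,1]$ such that:
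\begin{enumerate}
\item An $\eps$-DP algorithm with horizon $T$ and leakage at most $\lambda$ finds the best arm of every instance with probability at least $1-1/T$.
\item Every forgetful $\eps$-DP algorithm needs $\Omega(T\lambda/\log T)$ pulls to find the best arm of every instance with probability more than $2/T$.
\end{enumerate}
\end{theorem}

Thus the worst-case cost of forgetting is $\widetilde\Theta(\eps T^2)$ pulls. Section~\ref{sec:stop} gives a stopping rule that compresses any private algorithm to about $\calL$ decisions. Section~\ref{sec:sim} simulates those decisions forgetfully and proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:future} lists open problems.

\paragraph{Related Work.} The closest earlier question comes from the local model. \citet{JMNR19} use private rejection sampling to turn protocols that revisit users into protocols that do not, and \citet{JMR20} show that this can require an exponential overhead. That simulation resamples one user at a time, which is possible because the users' data remain independent given the transcript. In the central model they do not. Other restrictions on memory have also been studied. The stateless mechanisms of \citet{DNV12} keep the data and forget the queries, \citet{ELM26} bound the space used by private algorithms, and \citet{ILMS24} limit data retention without requiring privacy.

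Several of our tools are adapted from earlier work. Section~\ref{sec:stop} follows the compression of protocols to their external information by \citet{BBCR10}, including their use of weakly biased bits. What we add is a stopping rule that is stable under errors in the probabilities it is given. Section~\ref{sec:sim} combines the draft-and-verify idea of speculative sampling \citep{LKM23,ABC25} with the budget of multilevel Monte Carlo \citep{Gil08}. Here the verifier must be private and the data behind the draft have already been erased, which calls for a different procedure. Running a private algorithm on a subsample, to make its output law insensitive to the whole sample, appears in \citet{BGH23}.

\paragraph{Discussion.} \citet{SS19} suggest, without formalizing it, that algorithms making few input-dependent choices are better suited to privacy. Our two theorems give one precise form of this idea: the number of such choices is the worst-case price of putting a private algorithm into their epoch form. The results concern pure DP and the number of pulls. The simulation is not computationally efficient, and its logarithmic factors are large. It also does not preserve regret, which by Corollary~\ref{cor:regret} no general simulation can do.

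\section{Preliminaries}\label{sec:prelim}

\paragraph{Bandits and Privacy.} An instance assigns to each arm $a$ a distribution $\nu_a$ on a measurable space $\calX$. An algorithm $\calM$ with horizon $T$ adaptively pulls $a_1,\dots,a_T$, observes $x_t\sim\nu_{a_t}$, and gives an answer $a_{T+1}$. There are at most $K$ arms and at most $K$ answers, where $K\ge2$. The \emph{transcript} is $y=(a_1,\dots,a_{T+1})$. For a stream $x\in\calX^T$, let $W_\calM(y\mid x)$ be the probability of $y$ when the $t$-th pull returns $x_t$. As in \citet{SS19}, $\calM$ is $\eps$-DP if $W_\calM(y\mid x)\le e^\eps W_\calM(y\mid x')$ whenever $x$ and $x'$ differ in one entry. We use composition, group privacy, and the Laplace and exponential mechanisms in their standard forms \citep{DR14}.

\paragraph{Forgetful Algorithms.} A forgetful $\eps$-DP algorithm maintains a public record and nothing else. In each epoch it uses the record and public coins to announce a finite list of arms and an $\eps$-DP mechanism. It pulls those arms, applies the mechanism to the observations, and appends the announcement and the result to the record. The observations and the mechanism's coins are then erased. Each observation enters one mechanism, so the whole record is $\eps$-DP.

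\paragraph{Leakage.} We measure input-dependence by the maximal leakage of \citet{IWK20},
\[ \calL=\log\sum_y\sup_x W_\calM(y\mid x). \]
Normalizing the suprema gives a distribution $R_\calM$ with $W_\calM(y\mid x)\le e^{\calL}R_\calM(y)$ for all $x,y$.

\begin{fact}\label{fact:leak}
If $\calM$ is $\eps$-DP then $\calL\le\eps T$. If $\calM$ has at most $2^b$ possible transcripts for each fixing of its coins, then $\calL\le b\log2$.
\end{fact}
The first claim is group privacy with respect to a fixed stream. For the second, move the supremum inside the expectation over the coins.

\paragraph{Parameters.} Until Section~\ref{sec:lower} we fix $\calM$ as in Theorem~\ref{thm:main} and set
\[ \Lambda=\big\lceil C\log\big(T\log_2(K)/\beta\big)\big\rceil,\qquad L=\calL+\Lambda, \]
where $C$ is a large absolute constant. All other constants are independent of $C$. A quantity is \emph{negligible}, written $\negl$, if it is at most $(T\Lambda\log_2K)^{O(1)}e^{-\Omega(\Lambda)}$. For large $C$, every negligible quantity we meet is at most $\beta/(T\Lambda)^{100}$.

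\paragraph{A Normal Form.} We modify $\calM$ in two ways. First, with probability $e^{-\Lambda}$ it ignores its input and follows a transcript drawn from $R_\calM$. Second, it announces each decision as a \emph{group} of $d=(2\Lambda+1)\lceil\log_2K\rceil$ bits. Each bit of the decision is repeated $2\Lambda+1$ times, and each copy is flipped independently with probability $1/4$. The arm actually pulled is the one obtained by majority decoding, with unused codes assigned arbitrarily. These changes alter the law of the decoded transcript negligibly.

Call a bit string of length $(T+1)d$ \emph{full}. Let $W(v\mid x)$ be the probability that the announced string begins with $v$. Let $R(v)$ be the same probability when the decisions are drawn from $R_\calM$. Then $W$ is $\eps$-DP, and
\begin{equation}\label{eq:ref}
e^{-\Lambda}R(v)\le W(v\mid x)\le e^{\calL}R(v).
\end{equation}
Under both $W(\cdot\mid x)$ and $R$, every bit has conditional probability in $[\frac14,\frac34]$. The probabilities $W(v0\mid x)$ and $W(v1\mid x)$ depend only on those $x_t$ whose group is contained in $v$. For such $t$, let $a_t(v)$ be the decoded arm.

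\paragraph{Tables and Guides.} Fix an instance. The law of the announced string is
\[ P(v)=\E\,W(v\mid x),\qquad x_t\sim\nu_{a_t(v)}\text{ independently}. \]
An \emph{$m$-table} $Z$ has a cell for each pair $(t,a)$, holding $m$ independent samples from $\nu_a$. Define $Q_Z(v)$ like $P(v)$, but with $x_t$ drawn uniformly from cell $(t,a_t(v))$. Tables are a device for the analysis, and our algorithm fills only the cells that it reads.

A \emph{guide} is $P$ or any $Q_Z$, with arbitrary entries in $Z$. Every guide $Q$ is a distribution on full strings that satisfies the bounds in~\eqref{eq:ref} and has conditional bit probabilities in $[\frac14,\frac34]$. When $u$ extends $v$ we write $Q(u\mid v)=Q(u)/Q(v)$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:table}
Let $Z$ be an $m$-table, let $v$ be a string, and put $\sigma_m=1200\big(L/m+\sqrt{L/m}\big)$.
\begin{enumerate}
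\item[(i)] $\E\,Q_Z(v)=P(v)$.
\item[(ii)] Changing one entry of $Z$ changes $\log Q_Z(v)$ by at most $2\eps/m$.
\item[(iii)] If $m\ge10^6$ then $\E\exp\big(|\log(Q_Z(v)/P(v))|/\sigma_m\big)\le2$.
\end{enumerate}
\end{lemma}

\section{A Stable Stopping Rule}\label{sec:stop}

We first show how to sample from a guide $Q$ while consulting it only $O(L)$ times. Public coins propose a continuation from $R$. The guide follows the proposal until the likelihood ratio has moved by a constant factor, and then accepts or rejects what it has followed. We use a soft threshold, in the spirit of the sparse vector technique, so that similar guides make similar decisions. Let $h=d\lceil(T+1)/L\rceil$.

\begin{algorithm}[ht]
\caption{One round from the string $v$ with guide $Q$}\label{alg:round}
\begin{algorithmic}[1]
\STATE Draw a \emph{draft} $w$: the next $h$ bits under $R(\cdot\mid v)$, or all remaining bits if there are fewer.
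\STATE Let $v_s$ be $v$ followed by the first $s$ bits of $w$. Set $\ell_s\gets\log\frac{Q(v_s\mid v)}{R(v_s\mid v)}$ and $g_s\gets e^{\Lambda(|\ell_s|-2)}$.
\STATE Set $S_s\gets1/(1+g_1+\dots+g_s)$ for $0\le s<|w|$, and $S_{|w|}\gets0$.
\STATE Set $p_s\gets(S_{s-1}-S_s)\,e^{\ell_s}/50$ for $1\le s\le|w|$, and $p_0\gets1-\sum_{s\ge1}p_s$.
\STATE Draw an index $s\sim p$ and \textbf{return} $v_s$.
\end{algorithmic}
\end{algorithm}

If $v$ is full then the draft is empty and the round returns $v$. Otherwise, let $\tau\in\{1,\dots,|w|\}$ satisfy $\Pr[\tau>s\mid w]=S_s$. This is a randomized stopping time, because $S_s$ depends only on $v_s$. For $s<|w|$ we have $\Pr[\tau=s\mid w]=g_sS_{s-1}S_s$.

The sequence $\ell_s$ starts at $0$ and moves by at most $\log3$ per bit. Fix $a\ge0$. For $|\ell_\tau|$ to exceed $2+a+\log3$, the rule must survive the first $s$ with $|\ell_s|>2+a$, which has probability $S_s\le1/g_s$. Hence, for every draft,
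\begin{equation}\label{eq:over}
\Pr\big[\,|\ell_\tau|>2+\log3+a\mid w\,\big]\le e^{-\Lambda a}.
\end{equation}
It follows that $\E[e^{\ell_\tau}\mid w]\le3e^2\Lambda/(\Lambda-1)\le25$. So $p$ is a distribution and $p_0\ge\frac12$.

\begin{theorem}\label{thm:compress}
From a string $v$ that is not full, Algorithm~\ref{alg:round} moves with probability exactly $1/50$. Given that it moves, it returns a sample of $Q(\cdot\mid v)$ stopped at $\tau$. After $N=\lceil2000L\rceil$ rounds from the empty string, the law of the current string is within negligible total variation distance of $Q$.
\end{theorem}

\begin{proof}
The probability of returning a given $u$ that extends $v$ by $s\ge1$ bits is
\[ R(u\mid v)\,p_s=Q(u\mid v)\,(S_{s-1}-S_s)/50. \]
This proves the first two claims. The strings visited can therefore be realized as prefixes of a single $Y\sim Q$, taken at increasing stopping times. It remains to bound the number of moves needed to reach $Y$.

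At most $L+1$ moves have $\tau=|w|$. A move has both $\tau<|w|$ and $|\ell_\tau|<1$ with probability at most $he^{-\Lambda}$, since $\Pr[\tau=s\mid w]\le g_s$. So with all but negligible probability, every other move has $|\ell_\tau|\ge1$. Each move satisfies $\E\,e^{-\ell_\tau}=1$ given the past. Hence the product over all moves
\[ \prod\frac{1+e^{-\ell_\tau}}2=\sqrt{\frac{R(Y)}{Q(Y)}}\ \prod\cosh(\ell_\tau/2) \]
has mean $1$, and it is at most $e^\Lambda$ except with probability $e^{-\Lambda}$. We have $R(Y)/Q(Y)\ge e^{-L}$ and $\log\cosh(\frac12)>0.12$, so at most $13L$ moves then have $|\ell_\tau|\ge1$. Thus $15L$ moves suffice. By a Chernoff bound, $N$ rounds supply this many except with probability $e^{-\Omega(L)}$.
\end{proof}

We next show that the rule is stable. Write $H^2(p,p')=\sum_s(\sqrt{p_s}-\sqrt{p'_s})^2$.

\begin{lemma}\label{lem:stable}
Let $p,p'$ be the index distributions of two guides $Q,Q'$ for the same $v$ and $w$. Let $M_s=\max_{i\le s}|\log(Q'(v_i\mid v)/Q(v_i\mid v))|$ and $D(v)=\mathrm{KL}\big(Q(\cdot\mid v)\,\|\,Q'(\cdot\mid v)\big)$.
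\begin{enumerate}
\item[(i)] $|\log(p'_s/p_s)|\le4\Lambda M_s$ for $s\ge1$, and $|\log(p'_0/p_0)|\le4\Lambda M_{|w|}$.
\item[(ii)] If $u$ is the result of a round from $v$ with guide $Q$, then
\[ \E_w H^2(p,p')\le O(\Lambda^3)\big(D(v)-\E D(u)\big)+\negl. \]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $v$ is not full.

(i) Passing from $Q$ to $Q'$ changes $\ell_s$ by at most $M_s$, and it changes $\log g_s$ and (for $s<|w|$) $\log S_s$ by at most $\Lambda M_s$. This gives the claim for $s\ge1$. Put $a=4\Lambda M_{|w|}$. Then $p_0-p_0'\le(1-e^{-a})(1-p_0')\le ap_0'$, because $p'_0\ge\frac12$. The same holds with the guides exchanged.

(ii) Let $s^*$ be the largest $s\le|w|$ with $4\Lambda M_s\le1$. For $1\le s\le s^*$, part (i) gives $(\sqrt{p_s}-\sqrt{p'_s})^2\le p_s(4\Lambda M_s)^2$. For the later indices, note that $50\sum_{s>s^*}p_s=\E[e^{\ell_\tau}\mathbf 1\{\tau>s^*\}\mid w]$. By~\eqref{eq:over}, this lies between $e^{-5}S_{s^*}-\negl$ and $e^5S_{s^*}+\negl$. The same is true for $Q'$, and $S'_{s^*}\le e^{1/4}S_{s^*}$. Therefore
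\[ \sum_{s>s^*}\big(\sqrt{p_s}-\sqrt{p'_s}\big)^2\le\sum_{s>s^*}(p_s+p'_s)\le O(1)\sum_{s>s^*}p_s+\negl. \]
The term $s=0$ is at most $\frac12(p_0-p_0')^2$, which by Cauchy--Schwarz is at most the sum of the other terms. Altogether,
\[ H^2(p,p')\le O(\Lambda^2)\sum_{s\ge1}p_s\min\{1,M_s^2\}+\negl. \]
By Theorem~\ref{thm:compress}, the average of the last sum over $w$ is $\frac1{50}\E_Q\min\{1,M_\tau^2\}$.

Under $Q$, the ratio $\rho_s=Q'(v_s\mid v)/Q(v_s\mid v)$ is a martingale. So $\psi_s=\rho_s-1-\log\rho_s$ is a nonnegative submartingale, and $\psi_s\ge\frac13\min\{1,\log^2\rho_s\}$. Doob's inequality gives $\Pr_Q[M_\tau^2\ge a]\le3\,\E_Q\psi_\tau/a$ for $a\in(0,1]$. Integrating over $a\in[e^{-\Lambda},1]$ yields
\[ \E_Q\min\{1,M_\tau^2\}\le e^{-\Lambda}+3\Lambda\,\E_Q\psi_\tau. \]
Finally, the chain rule gives $\E_Q\psi_\tau=D(v)-\E_QD(v_\tau)=50\,(D(v)-\E D(u))$.
\end{proof}

\subsection{From Rounds to Nearly Fair Coins}

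In Section~\ref{sec:sim} no single decision may change a likelihood by much. We therefore spell out each index slowly. Write the index with $\Lambda$ bits and repeat each bit $2\Lambda^3+1$ times. Keep each copy with probability $\frac12+\gamma$ and flip it otherwise, where $\gamma=1/(8\Lambda)$. This gives $k=O(\Lambda^4)$ \emph{coins} per round. The round moves according to the majority-decoded index, with out-of-range values read as $0$. A decoding error has negligible probability.

A \emph{play} is the list of drafts and coins of $N$ such rounds, so it has $n=Nk=O(L\Lambda^4)$ coins. A \emph{position} is a prefix of a play that ends just before a coin, or is complete. A \emph{step} tosses one coin, and then draws the next draft if one is due. A \emph{bias function} $\theta$ maps positions to $[\frac12-\gamma,\frac12+\gamma]$. In the \emph{$\theta$-walk}, the coin at position $\omega$ equals $1$ with probability $\theta(\omega)$. The play guided by $Q$ is the $\theta_Q$-walk, where $\theta_Q(\omega)$ is the conditional probability that the next coin is $1$. By Theorem~\ref{thm:compress}, its final string has law negligibly close to $Q$.

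The conditional probability of either value of a coin is a ratio of two linear forms in $p$ with nonnegative coefficients. So by Lemma~\ref{lem:stable}(i), in any round,
\begin{equation}\label{eq:coin}
\Big|\log\frac{\theta_{Q'}(\omega)}{\theta_Q(\omega)}\Big|,\ \ \Big|\log\frac{1-\theta_{Q'}(\omega)}{1-\theta_Q(\omega)}\Big|\ \le\ 8\Lambda M_{|w|}.
\end{equation}
A small table can be badly wrong about a given coin. The next lemma bounds its total error along a play. For an $m$-table $Z$, let $e_m(\omega)^2=\E_Z(\theta_{Q_Z}(\omega)-\theta_P(\omega))^2$.

\begin{lemma}\label{lem:total}
Let $10^6\le m\le(T\Lambda)^{40}$. Let $Z$ be an $m$-table and let $\omega_0,\dots,\omega_n$ be an independent $\theta_P$-walk. With all but negligible probability, both
\[ \sum_{i<n}\big(\theta_{Q_Z}(\omega_i)-\theta_P(\omega_i)\big)^2\qquad\text{and}\qquad\sum_{i<n}e_m(\omega_i)^2 \]
are $O(\Lambda^9\sigma_m)$.
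\end{lemma}

\begin{proof}
Fix $Z$ for now and use Lemma~\ref{lem:stable} with $Q=P$ and $Q'=Q_Z$. Call the contribution of a round to the first sum its \emph{error}.

Fix the string and draft of a round, and one of its coins. Let $\alpha,\alpha'$ be the laws of the round's coins under the two guides. If the earlier coins are $c$, and $\theta,\theta'$ are the two biases, then
\[ \alpha(c)\big(\sqrt\theta-\sqrt{\theta'}\big)^2\le2\big(\sqrt{\alpha(c1)}-\sqrt{\alpha'(c1)}\big)^2+2\big(\sqrt{\alpha(c)}-\sqrt{\alpha'(c)}\big)^2. \]
Summing over $c$ and using data processing gives $\E(\theta-\theta')^2\le16H^2(p,p')$. Now sum over coins and rounds. The bound of Lemma~\ref{lem:stable}(ii) telescopes, and decoding errors contribute negligibly. So from a round that starts at $v$, the expected total future error is $O(\Lambda^7)D(v)+\negl$.

Let $F=\log(Q_Z/P)$, so that $D(v)=F(v)-\E_{y\sim P(\cdot\mid v)}F(y)$. By Lemma~\ref{lem:table}(iii) and convexity, $\E_Ze^{D(v)/(2\sigma_m)}\le2$ for each fixed $v$. The walk is independent of $Z$. Hence, by a union bound, with all but negligible probability every round has $D(v)\le2\Lambda\sigma_m$ and $M_{|w|}\le2\Lambda\sigma_m$. For a suitable $B=O(\Lambda^8\sigma_m)$, the first condition bounds the expected future error by $B$. By~\eqref{eq:coin}, the second bounds the error of the round itself by $B$.

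Split the rounds into consecutive stretches, ending a stretch as soon as its error reaches $2B$. By Markov's inequality, a stretch that starts with $D(v)\le2\Lambda\sigma_m$ is completed with probability at most $\frac12$. So, except with probability $2^{-\Lambda}+\negl$, fewer than $\Lambda$ stretches are completed and each stretch has error at most $3B$. The first sum is then at most $3\Lambda B$.

Let $\delta$ be the probability that this bound fails. Except with probability $\sqrt\delta$ over the walk, it fails with conditional probability at most $\sqrt\delta$. The second sum is the conditional expectation of the first, so it is then at most $3\Lambda B+n\sqrt\delta$.
\end{proof}

\section{An Optimal Forgetful Simulation}\label{sec:sim}

It remains to toss $n=\widetilde O(L)$ coins whose biases depend on the instance. An $m$-table estimates the biases along the play so far at a cost of $\widetilde O(Tm)$ pulls. However, the table must be erased before any further arm is pulled.

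Two natural plans fall short. We could draw a new table for every coin, but Lemma~\ref{lem:total} then calls for $m\approx L$, giving $TL^2$ pulls. We could instead toss coins with small tables and let larger tables repair them one at a time. If each bias is off by $1/\sqrt m$, this takes $L/\sqrt m$ repairs of cost $Tm$, which reaches $TL^{3/2}$. The way out is that $m$ consecutive errors of size $1/\sqrt m$ change the \emph{likelihood} by only a constant factor. One rejection step can therefore repair all of them. We do this recursively, and a stopping rule cuts a block short wherever the errors are unusually large.

Let $J=\lceil\log_2(4n)\rceil$ and $m_j=\Lambda^{28}2^j$. For large $C$ we have $J+1\le\Lambda/20$ and $m_J\le(T\Lambda)^{40}$. Given a path of positions and a bias function $\theta$, let $\lambda_\theta(i)$ be the sum of the log-probabilities that $\theta$ assigns to the first $i$ coins of the path.

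\paragraph{An Epoch.} A level-$j$ epoch is given a path of at most $2^j$ steps. If $j<J$, it draws $2\Lambda+1$ independent $m_j$-tables and lets $\theta$ be the pointwise median of their functions $\theta_{Q_Z}$. If $j=J$, it draws one $m_J$-table and sets $\theta=\theta_{Q_Z}$. It fills only the cells needed to evaluate $\theta$ on the path, and these are determined by the path.

The epoch publishes four independent \emph{reports} of the sequence $\lambda_\theta$ through the tree-based mechanism. That is, a report attaches an independent $\Lap(\Lambda^{-3})$ variable to each dyadic subinterval of $\{1,\dots,2^j\}$. Its $i$-th entry is $\lambda_\theta(i)$ plus the variables in the dyadic decomposition of $\{1,\dots,i\}$. Its entry at $0$ is $0$.

\begin{algorithm}[ht]
\caption{$\textsc{Extend}(j,\omega)$}\label{alg:extend}
\begin{algorithmic}[1]
\IF{$j=0$}
\STATE Take one step from $\omega$ with a fair coin, or no step if $\omega$ is complete.
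\STATE \textbf{return} this path and two noiseless reports for $\theta\equiv\frac12$.
\ENDIF
\REPEAT
\STATE Call $\textsc{Extend}(j-1,\omega)$, and call $\textsc{Extend}(j-1,\cdot)$ again from where it ended.
\STATE Join the two paths into one, of $s$ steps. Join their reports into $\bar U$ and $\bar V$.
\STATE Run a level-$j$ epoch on this path, obtaining reports $U,V,U',V'$.
\STATE Let $\tau$ be the first $i$ with $U_i-\bar U_i>2/\Lambda$, or $\tau=s$ if there is none.
\STATE Accept with probability $\min\{1,\ \chi^{-1}\exp(V_\tau-\bar V_\tau-5/\Lambda)\}$.
\UNTIL{accepted}
\STATE \textbf{return} the first $\tau$ steps of the path, with the corresponding entries of $U'$ and $V'$.
\end{algorithmic}
\end{algorithm}

To join two reports, add the last entry of the first to every entry of the second and concatenate. The correction factor is $\chi=(\E e^\xi)^c\ge1$. Here $c$ is the number of Laplace variables in $V_\tau-\bar V_\tau$, which is public, and $\xi$ is a $\Lap(\Lambda^{-3})$ variable conditioned on $|\xi|\le\Lambda^{-2}$. We call one pass through the loop an \emph{attempt}.

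The \emph{simulator} draws the first draft and calls $\textsc{Extend}(J,\cdot)$ on the resulting position. It aborts rather than start more than $6\Lambda2^{J-j}$ attempts at any level $j$. If it obtains a complete play whose final string is full, it outputs the decoded transcript. Otherwise its output is arbitrary.

\begin{theorem}\label{thm:privacy}
The simulator is a forgetful $\eps$-DP algorithm and makes at most $TL\Lambda^{O(1)}$ pulls.
\end{theorem}

\begin{proof}
Observations are used only inside epochs, and each epoch's arms are determined by the public record. Change one observation of a level-$j$ epoch. By Lemma~\ref{lem:table}(ii) and~\eqref{eq:coin}, the log-probability of each coin under the affected table changes by at most $32\Lambda\eps/m_j$. Taking a median preserves this bound. There are at most $2^j$ coins, each lying in $j+1$ dyadic intervals of each of four reports. So the interval sums have $\ell_1$-sensitivity at most $128\Lambda^2\eps/\Lambda^{28}\le\eps\Lambda^{-3}$, and the epoch is $\eps$-DP.

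Every cell that an epoch needs comes from a group that ends inside one of the drafts of the current play. There are at most $N\lceil(T+1)/L\rceil=O(T+\Lambda)$ such groups. The number of pulls is therefore at most $\sum_{j\le J}6\Lambda2^{J-j}\cdot(2\Lambda+1)m_j\cdot O(T+\Lambda)$, and $2^J\le8n$.
\end{proof}

For accuracy we analyze an \emph{ideal run}, which differs from the real one in three ways:
\begin{itemize}
\item It never aborts.
\item Every Laplace variable is conditioned to have magnitude at most $\Lambda^{-2}$.
\item At each level $1\le j<J$, the median $\theta(\omega)$ is clipped to within $2e_{m_j}(\omega)$ of $\theta_P(\omega)$.
\end{itemize}
The next lemma shows that in the ideal run each level removes the errors of the level below \emph{exactly}, although the tables that caused them are gone.

\begin{lemma}\label{lem:exact}
In the ideal run, the result of $\textsc{Extend}(j,\omega)$ can be generated as follows. Draw a seed, which determines a bias function $\theta$ and a deterministic stopping rule. Run the $\theta$-walk from $\omega$ until it stops. Report $\lambda_\theta$ twice, with noise vectors that are independent of each other, of the seed and of the path. For $j\ge1$, the function $\theta$ is distributed as in a single level-$j$ epoch, and every attempt is accepted with probability $e^{-5/\Lambda}$.
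\end{lemma}

\begin{proof}
The claim is clear for $j=0$. Consider an attempt at level $j\ge1$. Draw in advance the seed of the first sub-call, and an independent seed for the second sub-call at each position where it might start. Given these seeds, the joined path is a stopped $\bar\theta$-walk, where $\bar\theta$ follows the first seed and then the relevant second seed. Also draw in advance the epoch's function $\theta$, using complete tables, and the noise vectors of $U$ and $\bar U$. Let $G$ denote all of these variables. Given $G$, the cut $\tau$ is a deterministic stopping rule.

Put $\Delta_i=\lambda_\theta(i)-\lambda_{\bar\theta}(i)$. Drafts have the same conditional law in both walks, so $e^{\Delta_i}$ is the likelihood ratio of the first $i$ steps. A step changes $\Delta$ by at most $\log\frac{1+2\gamma}{1-2\gamma}\le1/\Lambda$. Each difference of reports contains at most $3(J+1)\le\Lambda$ noise variables, so it is within $1/\Lambda$ of $\Delta_i$. Since the cut was not triggered before $\tau$, we get $\Delta_\tau\le4/\Lambda$ and $V_\tau-\bar V_\tau\le5/\Lambda$. The minimum in the acceptance probability is thus attained by its second argument.

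The noise variables of $V$ and $\bar V$ are symmetric and independent of $G$ and the path. Averaging over them cancels $\chi$ and leaves the acceptance probability $e^{\Delta_\tau-5/\Lambda}$. So for each path $\pi$ at whose end the rule $\tau$ stops,
\[ \Pr[\text{the attempt accepts }\pi\mid G]=e^{-5/\Lambda}\cdot\Pr[\text{the $\theta$-walk begins with }\pi\mid G]. \]
The sum over $\pi$ is $e^{-5/\Lambda}$ for every $G$. Conditioning on acceptance therefore leaves the law of $G$ unchanged and makes the path a stopped $\theta$-walk. Take $G$ as the new seed. The noise in $U'$ and $V'$ has not been used, so it is independent as claimed.
\end{proof}

We must also show that cuts do not stall the simulation. Define the \emph{weight} of a step taken from $\omega$ as
\[ \phi(\omega)=1+320\Lambda^3\sum_{j=1}^{J-1}2^j\,e_{m_j}(\omega)^2, \]
and the weight of a path as the sum over its steps. The weight depends on the instance and the path, but not on the tables drawn.

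\begin{lemma}\label{lem:progress}
With all but negligible probability, the ideal run satisfies the following.
\begin{enumerate}
\item[(i)] It makes at most $6\Lambda2^{J-j}$ attempts at each level $j$.
\item[(ii)] In every attempt with $\tau<s$, the sum of $(\theta-\bar\theta)^2$ over the first $\tau$ steps exceeds $1/(20\Lambda^3)$.
\item[(iii)] Every path returned at a level $j<J$ ends in a complete play or has weight at least $2^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given the past, a level-$j$ attempt is rejected with probability at most $5/\Lambda$. If $r_a$ counts the rejections among the first $a$ such attempts, then $\exp(r_a-10a/\Lambda)$ is a supermartingale. Except with probability $e^{-\Lambda}$, we thus have $r_a\le10a/\Lambda+\Lambda$ for all $a$. Let $A_j$ be the number of attempts at level $j$ and let $\rho=(1-10/\Lambda)^{-1}$. Level $j<J$ accepts $2A_{j+1}$ times and level $J$ accepts once. So $A_j+\Lambda\le2\rho(A_{j+1}+\Lambda)$ and $A_J+\Lambda\le3\rho\Lambda$. The claim follows from $\rho^J\le2$.

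(ii) Condition on $G$, and let $\delta_i$ be the value of $|\theta-\bar\theta|$ at step $i$. Under the $\bar\theta$-walk, the increment of $\Delta$ has nonpositive mean, and its two possible values differ by at most $6\delta_i$. By Hoeffding's lemma, $\exp(2\Lambda^2\Delta_i-20\Lambda^4\sum_{i'\le i}\delta_{i'}^2)$ is a supermartingale. It stays below $e^\Lambda$ except with probability $e^{-\Lambda}$. If $\tau<s$ then $\Delta_\tau>1/\Lambda$, which forces $\sum_{i\le\tau}\delta_i^2>1/(20\Lambda^3)$. Take a union bound over the number of attempts allowed by (i).

(iii) Use induction on $j$. Level $0$ is immediate. If $\tau=s$, the returned path consists of two paths returned at level $j-1$, and the claim follows. This covers $j=1$, since $\Delta_1\le1/\Lambda$ cannot trigger a cut. Suppose $\tau<s$ and $j\ge2$. Clipping gives $(\theta-\bar\theta)^2\le8(e_{m_j}^2+e_{m_{j-1}}^2)$. By (ii), the weight is at least $320\Lambda^3\,2^{j-1}/(160\Lambda^3)=2^j$.
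\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Theorem~\ref{thm:privacy}, only accuracy remains.

We first compare the real run with the ideal one. A Laplace variable exceeds $\Lambda^{-2}$ in magnitude with probability $e^{-\Lambda}$. An epoch's path is fixed before its tables are drawn. At each of its positions, one table errs by more than $2e_{m_j}$ with probability at most $\frac14$, so the median does so with probability $e^{-\Omega(\Lambda)}$. Together with Lemma~\ref{lem:progress}(i), this couples the two runs so that they agree with all but negligible probability.

By Lemma~\ref{lem:exact}, the ideal run returns a prefix of a complete $\theta_{Q_Z}$-walk $\omega_0,\dots,\omega_n$, where $Z$ is an $m_J$-table. Given $Z$, the final string of this walk has law negligibly close to $Q_Z$, and $\E\,Q_Z=P$. So it suffices to show that the prefix is the whole walk with all but negligible probability.

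Let $\mathcal G$ be the event that
\[ \sum_{i<n}\phi(\omega_i)<2^{J-1}\qquad\text{and}\qquad\sum_{i<n}\big(\theta_{Q_Z}(\omega_i)-\theta_P(\omega_i)\big)^2\le\frac1{80\Lambda^3}. \]
Suppose first that the walk is a $\theta_P$-walk independent of $Z$. Since $L\le n$ and $2^j\le8n$, we have $2^j\sigma_{m_j}=O(n/\Lambda^{14})$ for every $j\le J$. By Lemma~\ref{lem:total}, with all but negligible probability the two sums are at most $n+O(n/\Lambda)$ and $O(\Lambda^{-5})$. As $2^{J-1}\ge2n$, the event $\mathcal G$ then fails with some negligible probability $\delta$.

To transfer this to the $\theta_{Q_Z}$-walk, stop just before the first step that would make a running sum violate its bound. One step multiplies the conditional second moment of the likelihood ratio between the walks by at most $\exp(6(\theta_{Q_Z}-\theta_P)^2)$. So the stopped ratio has second moment at most $2$ under the $\theta_P$-walk. By Cauchy--Schwarz, $\mathcal G$ fails for the $\theta_{Q_Z}$-walk with probability at most $\sqrt{2\delta}$.

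Now assume $\mathcal G$ and the conclusions of Lemma~\ref{lem:progress}, and consider the accepted attempt at level $J$. The bound on the weight gives $\sum_ie_{m_{J-1}}(\omega_i)^2\le1/(320\Lambda^3)$. Hence, over the returned steps,
\[ \sum(\theta_{Q_Z}-\bar\theta)^2\le2\sum(\theta_{Q_Z}-\theta_P)^2+8\sum e_{m_{J-1}}^2\le\frac1{20\Lambda^3}. \]
By Lemma~\ref{lem:progress}(ii), this attempt was not cut short. So the returned prefix contains a whole path returned at level $J-1$. That path has weight less than $2^{J-1}$, and by Lemma~\ref{lem:progress}(iii) it ends in a complete play.
\end{proof}

\section{A Lower Bound for Forgetful Algorithms}\label{sec:lower}

The hard problem is pointer chasing \citep{NW93}, in which each pointer must be decoded with a key. Reading the key takes about $T$ pulls, and the key is too long to publish privately. An algorithm with memory reads it once. A forgetful algorithm must read it again for every pointer. The notation of this section is independent of that of Sections~\ref{sec:stop} and~\ref{sec:sim}.

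\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q\in[T^{16},2T^{16}]$ be prime, and set
\[ r=\lfloor\lambda/\log q\rfloor,\quad s=\lfloor T/13\rfloor,\quad b=\lceil\eps r\rceil,\quad D=4sb,\quad B=sr. \]
Then $1\le r\le s$, $r\log q\le\eps s$, and $D,B\le T^2$. Also $B=\Omega(T\lambda/\log T)$.

An instance consists of a polynomial $f$ over $\F_q$ of degree less than $D$, and values $g_{i,z}\in\F_q$ for $0\le i<r$ and $z\in\F_q$. Put $z_0=0$ and $z_{i+1}=f(g_{i,z_i})$. There are three kinds of arms.
\begin{itemize}
\item The \emph{key} arm returns $b$ pairs $(\alpha,f(\alpha))$, with independent uniform $\alpha\in\F_q$.
\item The \emph{pointer} arm $(i,z)$, for $i<r$, returns $g_{i,z}$.
\item The \emph{leaf} arm $(r,z)$ pays $1$ if $z=z_r$ and $0$ otherwise.
\end{itemize}
Observations of the first two kinds are encoded as rewards in $[0,\frac12]$. The best arm is $(r,z_r)$.

\emph{An algorithm with memory.} Pull the key arm $8s$ times and keep the samples. Then, for $i=0,\dots,r-1$, do the following with the current estimate of $z_i$. Pull $(i,z_i)$ a total of $\lceil4s/r\rceil$ times, and choose $\hat g\in\F_q$ with probability proportional to $\exp(\frac\eps2\,\mathrm{count}(\hat g))$. For $z\in\F_q$, let $\mathrm{score}(z)$ be the largest number of key samples that lie entirely on one polynomial of degree less than $D$ mapping $\hat g$ to $z$. Choose the estimate of $z_{i+1}$ with probability proportional to $\exp(\frac\eps{2r}\,\mathrm{score}(z))$.

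This takes at most $13s\le T$ pulls. Counts and scores have sensitivity $1$. A pointer sample enters one $\eps$-DP mechanism, and a key sample enters $r$ mechanisms that are each $(\eps/r)$-DP, so the algorithm is $\eps$-DP. It has at most $q^r$ transcripts, so its leakage is at most $\lambda$.

The $2D$ evaluation points are distinct except with probability $2D^2/q$. In that case the correct value has score $8s$, and every other value has score less than $4s$. Each of the $2r$ choices then errs with probability at most $qe^{-2\eps s/r}\le1/q$. The total error probability is less than $1/T$.

\emph{Forgetful algorithms.} Draw $f$ and $g$ uniformly. Fix a forgetful $\eps$-DP algorithm, count its answer as one more pull, and stop it after $B$ pulls. An interrupted epoch has its list truncated and publishes no result. We show that the best arm is pulled with probability at most $2/T$. For this purpose we may let every leaf pay $0$, since that does not affect the run until the best arm has been pulled.

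Divide the epochs into \emph{phases}. A phase ends with the first epoch that brings its number of key pulls above $s$, or when the run ends. There are at most $r$ phases, and we add empty ones if there are fewer. Let $E_i$ be the event that arm $(i,z_i)$ is pulled during the first $i$ phases. The event $E_0$ is impossible, and we want to bound $\Pr[E_r]$.

Fix $i<r$. Let $\Pi$ be the record after phase $i$. Let $\Pi'=\bot$ if $E_i$ occurs, and $\Pi'=\Pi$ otherwise. Let $S$ be the next $s$ key samples, drawn in advance, and let $g^-$ be the table $g$ with entry $(i,z_i)$ erased. Put
\[ V=(\Pi',z_i,g^-,S),\qquad\alpha^*=g_{i,z_i}. \]
The value $z_i$ depends only on $f$ and on pointers of earlier levels. Changing $\alpha^*$ affects neither whether $E_i$ occurs nor the record when it does not. Hence $\alpha^*$ is uniform and independent of $(f,V)$.

We build a predictor for $f(\alpha^*)=z_{i+1}$ from $V$ and $\alpha^*$. If $\Pi'\neq\bot$, the predictor knows all of $g$ and has $s$ key samples. It can therefore simulate phase $i+1$ up to the announcement of its last list of arms. It thus learns all of the at most $B$ pulls of the first $i+1$ phases. It picks one of them uniformly and outputs its second coordinate, if it has one. Its success probability $\delta$ satisfies
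\[ \delta\ge\Pr[E_{i+1}\setminus E_i]/B. \]

Given only $V$, run the predictor independently on $D$ uniform points and interpolate. Let $\delta_{f,V}$ be its conditional success probability. Given $(f,V)$ and the earlier points, each point is new and correctly predicted with probability at least $\delta_{f,V}-D/q$. By Jensen's inequality, we recover $f$ with probability at least $(\delta-D/q)_+^D$.

On the other hand, $V$ is a function of $(\Pi,z_i,g,S)$. Replace $\Pi$ by the record of a run on fixed dummy observations, and replace $z_i$ and the $sb$ values of $f$ in $S$ by uniform guesses. By group privacy, applied epoch by epoch, the law of $\Pi$ on any instance is at most $e^{\eps B}$ times the law of the dummy record. So the replacements reduce the probability of recovering $f$ by a factor of at most $e^{\eps B}q^{1+sb}$. Afterwards the input is independent of $f$, so that probability is at most $q^{-D}$. Since $\eps B\le sb$,
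\[ (\delta-D/q)_+^D\le e^{\eps B}q^{1+sb-D}\le q^{3sb-D}=q^{-D/4}. \]
Thus $\delta\le D/q+q^{-1/4}$. Summing over $i$ gives $\Pr[E_r]\le rB\,(D/q+q^{-1/4})\le2/T$.
\end{proof}

\begin{corollary}\label{cor:regret}
Fix $\eps\in(0,1]$. For all large $T$ there is a class of bandit instances on which, over the horizon $H=T^2$, an $\eps$-DP algorithm has expected regret at most $2\sqrt H$, while every forgetful $\eps$-DP algorithm has worst-case expected regret $\Omega(\eps H/\log H)$.
\end{corollary}

\begin{proof}
Take $\lambda=\eps T/20$. The algorithm with memory commits to its answer after $T$ pulls, so its regret is at most $T+H/T$. On a random instance, a forgetful algorithm misses the best arm in all of its first $B$ pulls with probability at least $1-2/T$. Every other arm has gap at least $\frac12$.
\end{proof}

\section{Future Directions}\label{sec:future}

Both bounds use pure privacy. The simulation relies on the worst-case sensitivity of log-likelihoods, and the lower bound relies on group privacy for very large groups. The price of forgetting under $(\eps,\delta)$-DP remains open.

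The rewards in Theorem~\ref{thm:lower} are $O(\log T+\eps\lambda)$ bits long, and we do not know the exact price for Bernoulli rewards. For unstructured bandits, forgetting costs only a constant factor in asymptotic regret \citep{SS19}, whereas Corollary~\ref{cor:regret} shows that it can make regret nearly linear. It would be useful to characterize the classes for which it is free. Finally, our simulator evaluates the likelihoods $Q_Z(v)$, which may take exponential time. We do not know whether an efficient private algorithm always has an efficient forgetful simulation.

\begin{thebibliography}{99}

\bibitem[Anari et~al.(2025)]{ABC25}
N.~Anari, C.~Baronio, CJ~Chen, A.~Haqi, F.~Koehler, A.~Li, and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

\bibitem[Azize and Basu(2022)]{AB22}
A.~Azize and D.~Basu. When privacy meets partial information: A refined analysis of differentially private bandits. In \emph{NeurIPS}, 2022.

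\bibitem[Azize et~al.(2025)]{AWH25}
A.~Azize, Y.~Wu, J.~Honda, F.~Orabona, S.~Ito, and D.~Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613, 2025.

\bibitem[Barak et~al.(2010)]{BBCR10}
B.~Barak, M.~Braverman, X.~Chen, and A.~Rao. How to compress interactive communication. In \emph{STOC}, 2010.

\bibitem[Bun et~al.(2023)]{BGH23}
M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.

\bibitem[Chan et~al.(2010)]{CSS10}
T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. In \emph{ICALP}, 2010.

\bibitem[Dwork and Roth(2014)]{DR14}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

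\bibitem[Dwork et~al.(2010)]{DNPR10}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem[Dwork et~al.(2012)]{DNV12}
C.~Dwork, M.~Naor, and S.~Vadhan. The privacy of the analyst and the power of the state. In \emph{FOCS}, 2012.

\bibitem[Epasto et~al.(2026)]{ELM26}
A.~Epasto, X.~Lyu, and P.~Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

\bibitem[Giles(2008)]{Gil08}
M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3), 2008.

\bibitem[Hanna et~al.(2022)]{HGFD22}
O.~A. Hanna, A.~M. Girgis, C.~Fragouli, and S.~Diggavi. Differentially private stochastic linear bandits: (Almost) for free. arXiv:2207.03445, 2022.

\bibitem[Hu and Hegde(2022)]{HH22}
B.~Hu and N.~Hegde. Near-optimal Thompson sampling-based algorithms for differentially private stochastic bandits. In \emph{UAI}, 2022.

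\bibitem[Hu et~al.(2021)]{HHM21}
B.~Hu, Z.~Huang, and N.~A. Mehta. Optimal algorithms for private online learning in a stochastic environment. arXiv:2102.07929, 2021.

\bibitem[Immorlica et~al.(2024)]{ILMS24}
N.~Immorlica, B.~Lucier, M.~Mobius, and J.~Siderius. Online algorithms with limited data retention. arXiv:2404.10997, 2024.

\bibitem[Issa et~al.(2020)]{IWK20}
I.~Issa, A.~B. Wagner, and S.~Kamath. An operational approach to information leakage. \emph{IEEE Transactions on Information Theory}, 66(3), 2020.

\bibitem[Joseph et~al.(2019)]{JMNR19}
M.~Joseph, J.~Mao, S.~Neel, and A.~Roth. The role of interactivity in local differential privacy. In \emph{FOCS}, 2019.

\bibitem[Joseph et~al.(2020)]{JMR20}
M.~Joseph, J.~Mao, and A.~Roth. Exponential separations in local differential privacy. In \emph{SODA}, 2020.

\bibitem[Keller et~al.(2023)]{KLM23}
N.~Keller, N.~Lifshitz, and O.~Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356, 2023.

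\bibitem[Leviathan et~al.(2023)]{LKM23}
Y.~Leviathan, M.~Kalman, and Y.~Matias. Fast inference from transformers via speculative decoding. In \emph{ICML}, 2023.

\bibitem[Mossel et~al.(2013)]{MOS13}
E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geometric and Functional Analysis}, 23(3), 2013.

\bibitem[Nisan and Wigderson(1993)]{NW93}
N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22(1), 1993.

\bibitem[Sajed and Sheffet(2019)]{SS19}
T.~Sajed and O.~Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. In \emph{ICML}, 2019. arXiv:1905.09383.

\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app}

A bounded-differences argument would give Lemma~\ref{lem:table}(iii) with $\eps^2T$ in place of $L$. To obtain a bound in terms of the leakage, we use the following hypercontractive inequality. It is in the spirit of hypercontractivity for global functions \citep{KLM23} and of reverse hypercontractivity \citep{MOS13}. The tensorization step is the standard one.

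\begin{lemma}\label{lem:hyper}
Let $X_1,\dots,X_t$ be independent. Let $f>0$ be a function of them that changes by a factor of at most $e$ when one coordinate changes. Draw $m$ independent copies of each $X_i$, and let $\hat f$ be the average of $f$ over the $m^t$ ways to choose one copy of each. If $2\le|q|\le m/400$ and $p=1+200q/m$, then
\[ \E\hat f^{\,q}\le(\E f^p)^{q/p}. \]
\end{lemma}

\begin{proof}
Note that $p\in[\frac12,\frac32]$. First let $t=1$. Normalize so that $\E f=1$. Then $f\in[1/e,e]$, and its variance $v$ is at most $3$. Let $f_1,\dots,f_m$ be the sampled values, and put
\[ G_i=(f_1+\dots+f_i+m-i)/m\in[1/e,e]. \]
Then $G_0=1$, $G_m=\hat f$ and $G_i=G_{i-1}(1+\xi_i)$. Given the past, $\xi_i$ has mean $0$, variance at most $e^2v/m^2$, and magnitude at most $5/m$. As $|q\xi_i|\le1/80$, Taylor's theorem gives $(1+\xi_i)^q\le1+q\xi_i+q^2\xi_i^2$. Hence $\log\E\hat f^{\,q}\le8q^2v/m$.

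For the right-hand side, expand $f^p$ around $1$ and use $\frac12u^{p-2}\ge\frac19$ for $u\in[1/e,e]$. If $q>0$, this gives $\E f^p\ge1+p(p-1)v/9$. If $q<0$, it gives $\E f^p\le1+p(p-1)v/9$. In both cases
\[ \frac qp\log\E f^p\ge\frac{q(p-1)v}{18}\ge\frac{8q^2v}m, \]
which proves the case $t=1$.

For $t>1$, let $z=(z_1,\dots,z_m)$ be the copies of $X_t$. Put $g_z(x)=\frac1m\sum_if(x,z_i)$, where $x$ denotes the other coordinates. This function satisfies the same hypothesis as $f$. Therefore
\[ \E\hat f^{\,q}\le\E_z\big(\E_xg_z^p\big)^{q/p}\le\Big(\E_x\big(\E_zg_z^q\big)^{p/q}\Big)^{q/p}\le(\E f^p)^{q/p}. \]
The first step is the induction hypothesis. The second is Minkowski's inequality when $q/p\ge1$, and the reverse Minkowski inequality when $q/p<0$. The third applies the case $t=1$ for each $x$, since $u\mapsto(\E_xu^{p/q})^{q/p}$ is increasing for either sign of $q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
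(i) The value $Q_Z(v)$ is an average of terms $W(v\mid x)$. In each term the $x_t$ come from distinct cells, so they are independent with laws $\nu_{a_t(v)}$.

(ii) As a function of the entries $z_1,\dots,z_m$ of one cell, $Q_Z(v)=\frac1m\sum_ig(z_i)$ for some $g$ with $\sup g\le e^\eps\inf g$. Changing one entry increases this by at most $(e^\eps-1)\inf g/m\le(2\eps/m)\,Q_Z(v)$.

(iii) Apply Lemma~\ref{lem:hyper} to $f=W(v\mid\cdot)/P(v)$. We have $\E f=1$, and $f\le e^L$ by~\eqref{eq:ref}. So $\E f^p\le e^{L(p-1)}$ when $p>1$, and $\E f^p\ge e^{L(p-1)}$ when $p<1$. In both cases $\E\hat f^{\,q}\le\exp(400Lq^2/m)$. Use this for $\pm q$, where $q=2+\sqrt{m/L}\le m/400$. With $F=\log\hat f$ we get $\E e^{q|F|}\le2\exp(400Lq^2/m)$. Finally, $q\sigma_m\ge1200$ and $Lq/m\le\sigma_m/600$. By Jensen's inequality,
\[ \E e^{|F|/\sigma_m}\le\big(\E e^{q|F|}\big)^{1/(q\sigma_m)}\le2^{1/1200}e^{2/3}\le2.\qedhere \]
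\end{proof}

\end{document}
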